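\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\Low}{\operatorname{Low}}
\newcommand{\VBS}{V_{BS}}
\newcommand{\Veff}{V_{\mathit{eff}}}

\title{Stabilization of Interconnected Nonlinear SDE -- Hyperbolic PDE Systems, with a Sharp Growth Threshold in the Matched Single-Input Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we stabilize a nonlinear Stochastic Differential Equation (SDE) that is bidirectionally coupled with a boundary-controlled linear hyperbolic Partial Differential Equation (PDE). The drift has a controllable linear part and a strict-feedback nonlinearity, whose Jacobian may grow like powers of $\log|X|$ at a rate measured by a number $\kappa$. The diffusion may grow like $|X|^\theta$, with $\theta<1$. Let $h$ be the longest transport time from the actuators to the SDE. If $\kappa h+\theta<1$, backstepping and a sampled predictor keep every moment of the state bounded. For a linear drift, the mean also vanishes in finite time. The constant $1$ is optimal. For a class of single-input systems in which the nonlinearity and the noise enter through the input channel, $\kappa h+\theta>1$ forces almost sure doubly exponential growth, outside a set of times of finite measure, under every nonanticipative control. The case of equality is left open.
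\end{abstract}

\section{Introduction}

An Ordinary Differential Equation (ODE) driven through a hyperbolic Partial Differential Equation (PDE) receives its input after a transport delay. In the deterministic theory, the length of this delay does not limit stabilizability. Predictor feedback compensates any input delay for stabilizable forward complete nonlinear systems \cite{krstic}. Prediction also stabilizes nonlinear ODEs coupled with hyperbolic PDEs \cite{irscheid,strecker}.

Noise makes exact prediction impossible. Velho, Auriol, Bonalli and Boussaada \cite[Theorem 3]{velho} considered a linear Stochastic Differential Equation (SDE) with additive noise, coupled with two transport equations. Their feedback makes the mean decay exponentially and keeps the variance bounded. The same conclusion was then obtained for any number of transport equations \cite[Theorem 4.6]{velho2}.

The closest nonlinear results that we know of assume global Lipschitz bounds. Gamrani and Auriol \cite{gamrani} study finite-horizon optimal control of a nonlinear SDE in cascade with a parabolic PDE. Karafyllis and Krstic \cite{kk} stabilize strict-feedback ODEs with delays and deterministic disturbances. On the negative side, Xue and Guo showed that the growth of the drift can defeat sampled-data feedback (see \cite{guo}). To our knowledge, it was not known how fast the drift of a noisy plant may grow when it is controlled through a hyperbolic PDE, or even through a pure delay.

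We address this question with two results.
\begin{itemize}
\item We extend the stabilization theorems of \cite{velho,velho2} to superlinear strict-feedback drifts and to diffusions of order $|X|^\theta$, under the condition $\kappa h+\theta<1$ (Theorem \ref{thm:stab}). Here $h$ is the transport time and $\kappa$ measures the logarithmic growth of the Jacobian of the drift. All moments stay bounded. In the linear setting of \cite{velho,velho2} the condition always holds, and the mean reaches zero in finite time.
\item We prove that the condition is sharp for a class of single-input systems with matched nonlinearity and noise (Theorem \ref{thm:neg}). If $\kappa h+\theta>1$, no nonanticipative control keeps any moment bounded, however weak the noise and whatever the PDE couplings.
\end{itemize}
For instance, a scalar SDE with drift $cX\log\sqrt{1+X^2}$ and nonzero constant diffusion is stabilizable if $0\le ch<1$, and is not if $ch>1$. Without noise it is stabilizable for every $c$.

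The proofs follow one mechanism. Near a trajectory of size $R$, the noise creates errors of size $R^\theta$. The drift multiplies them by about $R^{\kappa h}$ before any correction arrives. The exponent $\kappa h+\theta$ thus decides whether large excursions shrink or grow.

Section \ref{PF} describes the system. Section \ref{SR} reduces it to a delayed SDE with memory and proves well-posedness. Section \ref{VC} constructs the feedback, and Section \ref{NEG} states the converse. Section \ref{EX} gives examples. The two theorems are proved in the appendices.

\section{Problem formulation}\label{PF}

\subsection{Notations}

The filtration $(\cF_t)_{t\ge0}$ satisfies the usual conditions, and $W$ is a scalar $(\cF_t)$-Wiener process. The filtration may be larger than that of $W$, so randomized controls are allowed. We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\Leb$ for Lebesgue measure. We set $\langle y\rangle\triangleq(1+y^2)^{1/2}$ and $(g*w)(t)\triangleq\int_0^tg(t-s)w(s)ds$. Positive constants $C,c$ may change from line to line.

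We use the Burkholder--Davis--Gundy (BDG) inequality, Girsanov's theorem and L\'evy's zero-one law \cite{ry}. We also recall from \cite{ry} that a continuous local martingale $\mathcal M$ with $\mathcal M_0=0$ and quadratic variation at most a constant $V$ satisfies
\begin{equation}\label{eq:exp}
\Pp\big(\sup\nolimits_t|\mathcal M_t|\ge\delta\big)\le2e^{-\delta^2/(2V)}.
\end{equation}

\subsection{Control system}

Let $X\in\R^n$ and $z=(u,v)\in\R^{n_+}\times\R^m$. For $t\ge0$ and $x\in[0,1]$, we study
\begin{equation}\label{eq:sys}
\left\{\begin{array}{l}
dX(t)=\big(AX(t)+F(X(t))+Bv(t,0)\big)dt+\sigma(t,X(t))dW_t,\\
z_t(t,x)+\Lambda z_x(t,x)=\eta(x)z(t,x),\\
u(t,0)=qv(t,0)+MX(t),\\
v(t,1)=\rho u(t,1)+V_{in}(t).
\end{array}\right.
\end{equation}
Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{n_+},-\mu_1,\dots,-\mu_m)$, with $0<\lambda_1\le\dots\le\lambda_{n_+}$ and $0<\mu_1<\dots<\mu_m$. The matrix $\eta$ is continuous with zero diagonal, as in \cite{velho,velho2}. The matrices $q,\rho,M$ are arbitrary. The initial data $(X_0,z_0)\in\R^n\times L^2(0,1)$ are deterministic. We set
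\[
h\triangleq1/\mu_1,\qquad f(\xi)\triangleq A\xi+F(\xi),\qquad Z_0\triangleq|X_0|+\|z_0\|_{L^2}.
\]
A control is \emph{admissible} if it is progressively measurable with locally square integrable paths. A solution is adapted and defined on $[0,\infty)$. Its component $X$ is continuous, and $z\in C([0,\infty);L^2)$ is a weak solution with locally square integrable boundary traces.

Every controllable pair $(A,B)$ has \emph{staircase coordinates} $\xi=(\xi_1,\dots,\xi_r)$. In these block coordinates, $B_i=0$ for $i>1$, $A_{ij}=0$ for $i>j+1$, and the blocks $B_1$ and $A_{j+1,j}$ are surjective. They come from any basis adapted to the ranges of $[B,\dots,A^{j-1}B]$, $j\ge1$.

\begin{assumption}\label{as:f}
The pair $(A,B)$ is controllable and written in staircase coordinates. The map $F$ is $C^1$, $F(0)=0$, and $F_i$ depends only on $\xi_i,\dots,\xi_r$. There are finite constants $c_{ij}\ge0$ with
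\[
\limsup_{|\xi|\to\infty}\frac{|\partial_{\xi_j}F_i(\xi)|}{(\log|\xi|)^{j-i+1}}\le c_{ij},\qquad 1\le i\le j\le r.
\]
\end{assumption}

\begin{assumption}\label{as:s}
The map $\sigma$ is Borel, and locally Lipschitz in $\xi$ uniformly in $t$. It satisfies $|\sigma(t,\xi)|\le\bar\sigma(1+|\xi|)^\theta$ for some $\bar\sigma\ge0$ and $\theta\in[0,1)$.
\end{assumption}

Both assumptions hold throughout. Let $\mathsf C$ be the $r\times r$ matrix with $\mathsf C_{ij}=c_{ij}$ for $j\ge i$, $\mathsf C_{j+1,j}=|A_{j+1,j}|$, and zeros elsewhere. We define
\[
\kappa\triangleq\text{the spectral radius of }\mathsf C.
\]
If $F$ has a bounded Jacobian, we may take all $c_{ij}=0$, and then $\kappa=0$. The setting of \cite{velho,velho2} is $F=0$ and $\sigma=\sigma(t)$, with $n_+=m=1$ in \cite{velho}.

\subsection{Objective and approach overview}

We want to decide when some admissible control keeps the moments of the state bounded on $[0,\infty)$. We proceed in three steps.
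\begin{enumerate}
\item Backstepping replaces the PDE with an input delay and a linear memory term.
\item At each sampling time, we predict the state without noise and plan a return to zero. We then estimate how the noise alters the plan.
\item For the converse, we compare many solutions driven by shifted noises. Within one transport time they all receive the same input, so only a few of them can remain small.
\end{enumerate}

\section{Backstepping transformation and reduction of the system}\label{SR}

\subsection{Backstepping transformation}

We use a Volterra transformation of the type introduced in \cite{hu}. As in the deterministic design of \cite{irscheid}, we transform the PDE before dealing with the finite-dimensional state. Hence neither $F$ nor the noise appears in the target PDE. Let $\mu\triangleq\operatorname{diag}(\mu_i)$.

\begin{lemma}\label{lem:bs}
There is a continuous kernel $K$ on $\{0\le y\le x\le1\}$ such that, for every weak solution of $z_t+\Lambda z_x=\eta z$, the function
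\begin{equation}\label{eq:bs}
\beta(t,x)\triangleq v(t,x)+\int_0^xK(x,y)z(t,y)dy
\end{equation}
satisfies $\beta_t-\mu\beta_x=\Gamma(x)z(t,0)$, where $\Gamma(x)\triangleq K(x,0)\Lambda$.
\end{lemma}

\begin{proof}
Let $\eta_v$ consist of the last $m$ rows of $\eta$. For a $C^1$ kernel, integration by parts gives the claim provided that
\[
\mu K_x-K_y\Lambda=K\eta(y),\qquad \mu K(x,x)+K(x,x)\Lambda=\eta_v(x).
\]
Extend $\eta$ continuously to $\R$, with compact support and zero diagonal. Fix a row $i$, and put $j_*=n_++i$ and $k_j(d,y)=K_{ij}(y+d,y)$. The equations become
\[
(\mu_i+\Lambda_{jj})\partial_dk_j-\Lambda_{jj}\partial_yk_j=(k\eta(y))_j,\qquad(\mu_i+\Lambda_{jj})k_j(0,y)=\eta_{j_*j}(y).
\]
For $j=j_*$ they are solved by $k_{j_*}(d,y)=\mu_i^{-1}\int_0^y\sum_{l\ne j_*}k_l(d,y')\eta_{lj_*}(y')dy'$. This is a bounded linear function of the other components, in the supremum norm on $\R$. For $j\ne j_*$ we have $\mu_i+\Lambda_{jj}\ne0$. Integration along characteristics from $d=0$ then gives a linear Volterra system in $d$. Picard iteration yields a continuous solution, which depends continuously on $\eta$ in the supremum norm and is $C^1$ if $\eta$ is.

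For continuous $\eta$, take smooth $\eta^\epsilon\to\eta$ uniformly, with zero diagonal and a common compact support. Apply the corresponding kernels to $z_t+\Lambda z_x=\eta^\epsilon z+(\eta-\eta^\epsilon)z$, and let $\epsilon\to0$.
\end{proof}

Following \cite{velho}, we write $V_{in}=\VBS+\Veff$, where
\begin{equation}\label{eq:vbs}
\VBS(t)\triangleq-\rho u(t,1)-\int_0^1K(1,y)z(t,y)dy.
\end{equation}
Then $\beta(t,1)=\Veff(t)$. Along a solution, $V_{in}$ is admissible exactly when $\Veff$ is, so this splitting excludes no control.

\subsection{A delayed SDE with memory}

Let $w(t)\triangleq v(t,0)=\beta(t,0)$, and define
\begin{equation}\label{eq:U}
U_i(t)\triangleq\begin{cases}\beta_i(0,\mu_it),&t<1/\mu_i,\\ (\Veff)_i(t-1/\mu_i),&t\ge1/\mu_i.\end{cases}
\end{equation}
Along characteristics, $w_i(t)=U_i(t)+\int_0^{\min(t,1/\mu_i)}\Gamma_i(\mu_is)z(t-s,0)ds$. Since $z(t,0)=(qw(t)+MX(t),w(t))$, we obtain
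\begin{equation}\label{eq:red}
\left\{\begin{array}{l}
dX(t)=\big(f(X(t))+Bw(t)\big)dt+\sigma(t,X(t))dW_t,\\
w=U+g*w+\gamma*X,
\end{array}\right.
\end{equation}
where $g$ and $\gamma$ are bounded deterministic kernels supported in $[0,h]$.

The next estimate gives the rate at which this system amplifies perturbations. The memory terms affect only the constant.

\begin{lemma}\label{lem:sens}
Let $\kappa'>\kappa$ and $T>0$. Let $X,X'$ be continuous on $I=[s_0,s_1]$, with $s_1-s_0\le T$, and bounded there by $R\ge1$. Suppose that $Y=X-X'$ and $\omega\in L^1(I)$ satisfy
\begin{align*}
Y(t)&=\zeta(t)+\int_{s_0}^t\big(f(X)-f(X')+B\omega\big)ds,\\
\omega(t)&=\omega_0(t)+\int_{s_0}^t\big(g(t-s)\omega(s)+\gamma(t-s)Y(s)\big)ds.
\end{align*}
Then, with $C$ depending only on $\kappa',T,f,B,g,\gamma$,
\begin{equation}\label{eq:sens}
\sup_I|Y|\le CR^{\kappa'T}\Big(\sup_I|\zeta|+\|\omega_0\|_{L^1(I)}\Big).
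\end{equation}
If $\omega_0=0$, the second equation alone gives $|\omega(t)|\le C\sup_{[s_0,t]}|Y|$.
\end{lemma}

\begin{proof}
Gr\"onwall's lemma, applied to the second equation, gives the last claim. It also gives $\int_{s_0}^t|\omega|\le C(\|\omega_0\|_{L^1}+\int_{s_0}^t|Y|)$.

Fix $\kappa''\in(\kappa,\kappa')$. The row vector $\pi=(1,\dots,1)(\kappa''\mathrm{Id}-\mathsf C)^{-1}$ has positive entries, and $\pi\mathsf C<\kappa''\pi$ entrywise. For $\ell\ge1$, set $|\xi|_\ell=\sum_j\pi_j\ell^{j-1}|\xi_j|$. Then $c|\xi|\le|\xi|_\ell\le C\ell^{r-1}|\xi|$. Moreover $|B\omega|_\ell\le C|\omega|$, because $B$ acts on the first block only.

By Assumption \ref{as:f}, as $\ell\to\infty$ and uniformly over $|\xi|,|\xi'|\le e^\ell$,
\[
|f_i(\xi)-f_i(\xi')|\le\sum_{j\ge i-1}(\mathsf C_{ij}+o(1))\,\ell^{j-i+1}|\xi_j-\xi_j'|.
\]
Multiply by $\pi_i\ell^{i-1}$ and sum over $i$. This gives $|f(\xi)-f(\xi')|_\ell\le\kappa''\ell|\xi-\xi'|_\ell$ for all $\ell$ above some $\ell_*$. With $\ell=\max(\ell_*,\log R)$, we get
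\[
|Y(t)|_\ell\le C\ell^{r-1}\Big(\sup_I|\zeta|+\|\omega_0\|_{L^1}\Big)+(\kappa''\ell+C)\int_{s_0}^t|Y|_\ell\,ds.
\]
Gr\"onwall's lemma and the bound $\ell^{r-1}e^{\kappa''T\ell}\le CR^{\kappa'T}$ prove \eqref{eq:sens}.
\end{proof}

\subsection{Well-posedness}

\begin{lemma}\label{lem:wp}
For every admissible $U$, system \eqref{eq:red} has a unique global solution. This remains true with an additional drift that has the regularity and growth in Assumption \ref{as:s}. If $\sigma=0$, then
\[
\sup_{[0,h]}|X|+\|w\|_{L^2(0,h)}\le C\big(1+|X_0|+\|U\|_{L^2(0,h)}\big)^b
\]
for some constants $C,b$.
\end{lemma}

\begin{proof}
Solving the linear Volterra equation for $w$ turns \eqref{eq:red} into a functional SDE with locally Lipschitz coefficients. It has a pathwise unique strong solution up to explosion. Fix $\kappa'>\kappa$ and $\delta=(1-\theta)/(2\kappa')$. Suppose that the solution exists almost surely on $[0,s_0]$. Let $T_R$ be the first time after $s_0$ at which $|X|\ge R$, and let $I=[s_0,\min(s_0+\delta,T_R)]$. On $\{|X(s_0)|<R\}$, Lemma \ref{lem:sens} with $X'=0$ gives
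\[
\sup_I|X|\le CR^{\kappa'\delta}(Z+\zeta_R),\qquad Z\triangleq|X(s_0)|+\int_0^{s_0}(|X|+|w|)+\int_{s_0}^{s_0+\delta}|U|.
\]
Here $\zeta_R$ bounds the stochastic integral and the integral of the additional drift on $I$, and $\E\zeta_R\le CR^\theta$ by BDG. Since $Z<\infty$ almost surely and $\kappa'\delta+\theta<1$, we have $\Pp(T_R\le s_0+\delta)\to0$ as $R\to\infty$. Induction gives global existence.

If $\sigma=0$, take $R=1+\sup_{[s_0,s_0+\delta]}|X|$. As $\kappa'\delta\le1/2$, we get $R\le C(1+Z)^2$. Finitely many such steps, together with the Volterra equation for $w$, give the polynomial bound.
\end{proof}

We now return to \eqref{eq:sys}. Fix a continuous path $X$ and $\Veff\in L^2_{loc}$, and close the PDE with \eqref{eq:vbs}. By characteristics and Picard iteration, this linear problem has a unique weak solution, which depends causally on the data and satisfies
\begin{equation}\label{eq:L2}
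\sup_{s\le t}\|z(s)\|_{L^2}\le C_t\Big(\|z_0\|_{L^2}+\sup_{[0,t]}|X|+\|\Veff\|_{L^2(0,t)}\Big).
\end{equation}
Its trace $v(\cdot,0)$ is the unique solution $w$ of the second equation of \eqref{eq:red}. Hence \eqref{eq:sys} has a unique solution for every admissible $\Veff$.

\section{Study of the delayed SDE: stabilization below the threshold}\label{VC}

\subsection{A sampled predictor}

We first need to steer the noise-free, delay-free plant to zero with an almost linear overshoot. The construction uses the usual high-gain scaling for triangular systems.

\begin{lemma}\label{lem:steer}
For each $\tau>0$ there is a Borel family $(X_P,w_P)_{P\in\R^n}$ of functions on $[0,\tau]$ such that $\dot X_P=f(X_P)+Bw_P$, $X_P(0)=P$, $X_P(\tau)=0$, and
\begin{equation}\label{eq:steer}
\sup_{[0,\tau]}\big(|X_P|+|w_P|\big)\le C|P|\log^r(e+|P|).
\end{equation}
If $F=0$, the family can be chosen linear in $P$.
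\end{lemma}

\begin{proof}
If $F=0$, use the minimum-energy control. In general, let $A_0$ be the block subdiagonal part of $A$, and let $\tilde F(\xi)=f(\xi)-A_0\xi$. The pair $(A_0,B)$ is controllable. Its Gramian gives a linear map $\mathcal S:(\xi^0,\phi)\mapsto(\xi,\upsilon)$, for continuous $\phi$ on $[0,1]$, such that
\[
\dot\xi=A_0\xi+B\upsilon+\phi,\quad\xi(0)=\xi^0,\quad\xi(1)=0,\quad\sup(|\xi|+|\upsilon|)\le C_0(|\xi^0|+\sup|\phi|).
\]
For $H\ge1$, set $\xi_j(s)=H^{j-1}X_j(s/H)$ and $\upsilon(s)=w(s/H)/H$. The plant becomes $\dot\xi=A_0\xi+B\upsilon+F^H(\xi)$, where $F_i^H(\xi)=H^{i-2}\tilde F_i\big((H^{1-j}\xi_j)_j\big)$. Its initial value satisfies $|\xi^0|\le H^{r-1}|P|$. On the ball of radius $R$,
\[
|\partial_{\xi_j}F_i^H|\le C\big(\log(e+R)/H\big)^{j-i+1}\quad(j\ge i),\qquad\partial_{\xi_j}F_i^H=0\quad(j<i).
\]
Take $H=H_0\log(e+|P|)$ and $R=2C_0H^{r-1}|P|$. Then $\log(e+R)/H\to0$ as $H_0\to\infty$, uniformly in $P$. Fix $H_0\ge\max(1,1/\tau)$ so that $F^H$ has Lipschitz constant at most $1/(2C_0)$ on that ball.

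Since $F^H(0)=0$, the first component of $\xi\mapsto\mathcal S(\xi^0,F^H(\xi))$ is a contraction of the ball of radius $R$ in $C([0,1];\R^n)$. Its fixed point satisfies $|\xi|+|\upsilon|\le R$, and is Borel in $P$ as a limit of Picard iterates. Undo the scaling and extend by zero on $(1/H,\tau]$. Then $|X_P|+|w_P|\le HR$, which is \eqref{eq:steer}.
\end{proof}

Fix an integer $L\ge1$, and set $\tau=h/L$, $t_k=k\tau$ and $T=h+\tau$. When $F=0$, we use the linear family in Lemma \ref{lem:steer}. Put $(\Veff)_i=0$ on $[0,h-1/\mu_i)$, so that the initial data determine $U$ on $[0,h)$. At time $t_k$, the signal $U$ is known on $[0,t_k+h)$, and the controller performs three operations.
\begin{enumerate}
\item \emph{Prediction.} Let $(X^k,w^k)=(X,w)$ on $[0,t_k]$. Continue this pair to $t_k+h$ by solving \eqref{eq:red} without noise. Set $P_k=X^k(t_k+h)$.
\item \emph{Planning.} For $s\in[0,\tau]$, set $(X^k,w^k)(t_k+h+s)=(X_{P_k},w_{P_k})(s)$.
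\item \emph{Actuation.} Define
\begin{equation}\label{eq:law}
U=w^k-g*w^k-\gamma*X^k\quad\text{on }[t_k+h,t_k+T),
\end{equation}
and apply $(\Veff)_i(t)=U_i(t+1/\mu_i)$ for $t\in[t_k,t_{k+1})$.
\end{enumerate}
This law is causal because $1/\mu_i\le h$. It requires no measurement of $W$. By Lemma \ref{lem:wp} and induction on $k$, it is admissible and the closed loop is well-posed.

\subsection{Stabilization of the interconnected system}

\begin{theorem}\label{thm:stab}
Let Assumptions \ref{as:f} and \ref{as:s} hold, and suppose that
\begin{equation}\label{eq:cond}
\kappa h+\theta<1.
\end{equation}
Choose any $\tau=h/L$ with $\kappa(h+\tau)+\theta<1$, and let $T_*\triangleq1/\mu_1+1/\lambda_1+\tau$. Apply $V_{in}=\VBS+\Veff$, as given by \eqref{eq:vbs} and \eqref{eq:law}. Then there are $b,\nu>0$ and constants $C_p$, all independent of $\bar\sigma$ and of the initial data, such that the following holds for every $p\in[1,\infty)$.
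\begin{enumerate}
\item[(i)] For $t\le T_*$, we have $\big\||X(t)|+\|z(t)\|_{L^2}\big\|_p\le C_p(1+\bar\sigma+Z_0)^b$.
\item[(ii)] For $t\ge T_*$,
\begin{equation}\label{eq:main}
\big\||X(t)|+\|z(t)\|_{L^\infty}\big\|_p\le C_p\,\bar\sigma(1+\bar\sigma)^b\,(1+Z_0)^{be^{-\nu t}}.
\end{equation}
\item[(iii)] If $F=0$, then $|\E X(t)|+\|\E z(t)\|_{L^2}\le CZ_0$ for all $t$, and both means are zero for $t\ge T_*$.
\end{enumerate}
\end{theorem}

Appendix \ref{APA} contains the proof.

For $F=0$ and bounded $\sigma$, we have $\kappa=\theta=0$. Theorem \ref{thm:stab} then strengthens the conclusions of \cite[Theorem 3]{velho} and \cite[Theorem 4.6]{velho2}, by means of a different, periodically updated feedback. The mean vanishes in finite time, and all moments of the spatial supremum are bounded. Bounds that are uniform in $x$ can only hold after a transient, since $z_0$ is merely square integrable. Like the laws in those papers, \eqref{eq:vbs} cancels the reflection $\rho u(t,1)$, and we claim no robustness to additional delays.

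Part (iii) does not extend to general nonlinear drifts, whatever the control. Take $n=m=1$, $\eta=0$, $A=0$, $B=\sigma=1$ and $F(\xi)=\langle\xi\rangle-1$. Condition on $\cF_{t-h}$ and on the Brownian bridge over $[t-h,t]$. Since $F'\ge-1$, the variational equation shows that $X(t)$ is a function of the Gaussian variable $W_t-W_{t-h}$ with slope at least $e^{-h}$. Thus $X(t)$ has a uniformly bounded density, and $\E F(X(t))\ge c>0$ for $t\ge h$. Taking expectations in the SDE shows that $\E X(t)$ and $\E v(t,0)$ cannot both tend to zero.

\section{Loss of stabilizability above the threshold}\label{NEG}

We now take $m=1$, which includes the PDE of \cite{velho}. The SDE is in controller canonical form, with the nonlinearity and the noise in the input channel:
\begin{equation}\label{eq:matched}
\left\{\begin{array}{l}
dX_1=\big(\varphi(X)+v(t,0)\big)dt+\sigma_1(X_1)dW_t,\qquad\sigma_1(y)\triangleq\bar\sigma\langle y\rangle^\theta,\\
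dX_{j+1}=X_j\,dt,\qquad1\le j<n.
\end{array}\right.
\end{equation}
The first row of $A$ is included in $\varphi$. The case $\theta=0$ is additive noise.

\begin{theorem}\label{thm:neg}
Consider \eqref{eq:sys} with $m=1$ and the SDE \eqref{eq:matched}, where $\bar\sigma>0$ and $\theta\in[0,1)$. Let Assumption \ref{as:f} hold, with any finite constants. Suppose that each $\partial_{\xi_j}\varphi$ is bounded below and that, uniformly in the other coordinates,
\begin{equation}\label{eq:lower}
\liminf_{|\xi_j|\to\infty}\frac{\partial_{\xi_j}\varphi(\xi)}{(\log|\xi_j|)^j}\ge c_j\ge0.
\end{equation}
Suppose finally that
\[
\mathcal I\triangleq\sum_{j=1}^nc_j\Big(\frac h{1-\theta}\Big)^j>1.
\]
Then there is $\nu>0$ such that, for all initial data and every admissible $V_{in}$, every solution satisfies
\begin{equation}\label{eq:div}
\Leb\big\{t\ge0:\ \min\nolimits_j|X_j(t)|<\exp(e^{\nu t})\big\}<\infty\quad\text{almost surely.}
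\end{equation}
In particular, $X$ is not bounded in probability, and $\sup_t\E|X(t)|^p=\infty$ for every $p>0$.
\end{theorem}

Appendix \ref{APB} contains the proof. The two theorems meet on the following family.

\begin{corollary}\label{cor}
Consider \eqref{eq:sys} with $m=1$ and the SDE \eqref{eq:matched}, where $\bar\sigma>0$, $\theta\in[0,1)$ and
\[
\varphi(\xi)=\sum_{j=1}^n\big(A_{1j}+c_j\log^j\langle\xi_j\rangle\big)\xi_j,\qquad A_{1j}\in\R,\quad c_j\ge0.
\]
If $\mathcal I<1$, a feedback keeps all moments of $|X|+\|z\|_{L^2}$ bounded. If $\mathcal I>1$, no admissible control keeps any moment of $|X|$ bounded.
\end{corollary}

\begin{proof}
Assumption \ref{as:f} holds with $c_{1j}=c_j$ and $c_{ij}=0$ for $i>1$. The derivatives of $\varphi$ are bounded below and satisfy \eqref{eq:lower}. The matrix $\mathsf C$ is a companion matrix. If all $c_j$ vanish, then $\kappa=0$. Otherwise $\kappa$ is the positive root of $\sum_jc_j\kappa^{-j}=1$. In both cases, $\mathcal I-1$ has the sign of $\kappa h+\theta-1$. Apply Theorems \ref{thm:stab} and \ref{thm:neg}.
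\end{proof}

The threshold does not depend on $\bar\sigma>0$, on the linear coefficients $A_{1j}$, or on the couplings $\eta,q,\rho,M$. It disappears when $\bar\sigma=0$. The predictions are then exact, so $P_k=0$ for $k\ge1$, and our feedback gives $X=w=0$ from time $h+\tau$ on, for every $\kappa$.

\section{Examples}\label{EX}

The scalar example of \cite{velho} has $A=0.6$, $B=1$, $\sigma=0.6$, $\mu_1=2$ and $\lambda_1=1$. By Theorem \ref{thm:stab}, its mean can be made exactly zero from any time larger than $3/2$ on. Now add $cX\log\langle X\rangle$ to the drift, with $c\ge0$. By Corollary \ref{cor}, the system is stabilizable for $c<2$ and is not for $c>2$. With the diffusion $0.6\langle X\rangle^{1/2}$, the critical value drops to $c=1$.

For a second-order plant with additive noise, $\ddot y=cy\log^2\langle y\rangle+v(t,0)+\bar\sigma\dot W$, the critical value is $c=\mu_1^2$.

\section{Conclusion}

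We have stabilized strict-feedback SDEs with superlinear drift and sublinear diffusion through a hyperbolic PDE, under the condition $\kappa h+\theta<1$. For the single-input family of Corollary \ref{cor}, the reverse strict inequality defeats every control. We have not settled the case of equality. Nor do we claim that \eqref{eq:cond} is necessary for every system: it ignores the sign of the drift, and with several inputs it ignores the faster channels.

\section{Appendix -- Proof of Theorem \ref{thm:stab}}\label{APA}

By increasing $\theta$ slightly, we may assume $\theta>0$. Choose $\kappa'>\kappa$ and $\chi$ such that $\alpha\triangleq\kappa'T$ satisfies $\alpha+\theta<\chi<1$. For $k\ge0$, define
\[
R_k\triangleq\sup_{[t_k,t_k+T]}|X^k|,\quad d_k\triangleq\sup_{[0,t_k+T]}|X^{k+1}-X^k|,\quad\zeta_k\triangleq\sup_{t\in[t_k,t_{k+1}]}\Big|\int_{t_k}^t\sigma(s,X(s))dW_s\Big|.
\]
Set $d_{-1}=R_0$, $d_i=0$ for $i<-1$, and $\bar d_k=\max_{k-L-1\le i\le k-1}d_i$. Since $\|U\|_{L^2(0,h)}\le CZ_0$, Lemmas \ref{lem:wp} and \ref{lem:steer} give
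\begin{equation}\label{eq:R0}
R_0+\|w^0\|_{L^2(0,T)}\le C(1+Z_0)^b.
\end{equation}
The exponent $b$ may increase from line to line. It never depends on $p$.

\medskip\noindent\textbf{First part: pathwise estimates.}
The pairs $(X^k,w^k)$ and $(X^{k+1},w^{k+1})$ agree up to $t_k$. On $[t_k,t_k+T]$ they solve \eqref{eq:red} with the same $U$, by \eqref{eq:law}. The first has no noise there, and the second has noise only on $[t_k,t_{k+1}]$. Lemma \ref{lem:sens} gives
\begin{equation}\label{eq:dk}
d_k\le C\zeta_k(1+R_k+d_k)^\alpha.
\end{equation}
Since $X^k(t_k+T)=0$ and $t_k+T=t_{k+1}+h$, we also have $|P_{k+1}|\le d_k$. We claim that
\begin{equation}\label{eq:Rk}
R_k\le C\bar d_k\log^r(e+\bar d_k).
\end{equation}
This is clear for $k=0$. Let $k\ge1$ and $t\in[t_k,t_k+T]$. If $t<T$, then $k\le L$ and $|X^k(t)|\le R_0+\sum_{i=0}^{k-1}d_i$. Otherwise $t\in[t_j+h,t_j+T]$ for some $j$ with $\max(1,k-L)\le j\le k$. In that case $|X^k(t)|\le\sup|X_{P_j}|+\sum_{i=j}^{k-1}d_i$, with $|P_j|\le d_{j-1}$. Together with \eqref{eq:steer}, this proves \eqref{eq:Rk}.

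\medskip\noindent\textbf{Second part: moments of the prediction errors.}
On $[t_k,t_{k+1}]$ we have $X=X^{k+1}$, so $|X|\le R_k+d_k$. Let $p'=p(\alpha+\theta)/\theta$. By BDG,
\[
\E\zeta_k^{p'}\le C_p\bar\sigma^{p'}\,\E(1+R_k+d_k)^{p(\alpha+\theta)}.
\]
Apply H\"older's inequality to \eqref{eq:dk}, with exponents $(\alpha+\theta)/\theta$ and $(\alpha+\theta)/\alpha$, and then use \eqref{eq:Rk}. We obtain
\begin{equation}\label{eq:mom}
\E d_k^p\le C_p\bar\sigma^p\,\E(1+R_k+d_k)^{p(\alpha+\theta)}\le C_p\bar\sigma^p\,\E(1+\bar d_k+d_k)^{p\chi}.
\end{equation}

We check by induction that these moments are finite. Suppose that $\bar d_k$, and hence $R_k$, has all moments. In the definition of $X^{k+1}$, switch the noise off at the first time in $[t_k,t_{k+1}]$ at which $|X-X^k|=N$. The resulting $\zeta_k^{(N)}$ has all moments. So does $d_k^{(N)}$, by \eqref{eq:dk} and $\alpha<1$. Inequality \eqref{eq:mom} holds for $d_k^{(N)}$ and bounds its moments uniformly in $N$, since $\chi<1$. Almost surely $d_k^{(N)}=d_k$ for large $N$, so Fatou's lemma completes the induction.

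Let $D_k=\|d_k\|_p$ and $\bar D_k=\max_{k-L-1\le i\le k-1}D_i$. By \eqref{eq:mom} and Jensen's inequality, $D_k\le C_p\bar\sigma(1+\bar D_k+D_k)^\chi$. Treating separately the cases $D_k\le1+\bar D_k$ and $D_k>1+\bar D_k$, we get
\begin{equation}\label{eq:rec}
D_k\le\Sigma\,(1+\bar D_k)^\chi,\qquad\Sigma\triangleq C_p\bar\sigma(1+\bar\sigma)^{\chi/(1-\chi)}.
\end{equation}
Induction on $k\ge-1$ now gives
\[
1+D_k\le(1+\Sigma)^{1/(1-\chi)}(1+R_0)^{\chi^{(k+1)/(L+1)}}.
\]
Insert this in \eqref{eq:rec} and use \eqref{eq:R0}. With $\nu=T^{-1}\log(1/\chi)$, we find
\begin{equation}\label{eq:Dk}
D_k\le C_p\bar\sigma(1+\bar\sigma)^b(1+Z_0)^{be^{-\nu t_k}},\qquad k\ge0.
\end{equation}

\medskip\noindent\textbf{Third part: bounds on the state.}
On $[0,t_j+T]$ we have $X=X^{j+L+1}$. Telescoping and the last claim of Lemma \ref{lem:sens} give, on this interval,
\begin{equation}\label{eq:tel}
|X-X^j|+|w-w^j|\le C\sum_{i=j}^{j+L}d_i
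\end{equation}
almost everywhere. Hence, for $j\ge1$,
\begin{equation}\label{eq:Xw}
\sup_{[t_j+h,\,t_{j+1}+h)}\big(|X|+|w|\big)\le Cd_{j-1}(1+d_{j-1})+C\sum_{i=j}^{j+L}d_i.
\end{equation}
These intervals cover $[h+\tau,\infty)$.

Fix $t\ge T_*$, and let $Q_t$ be the supremum of $|X|+|w|$ over $[t-1/\lambda_1,t+h]$. This interval is covered by a bounded number of the intervals in \eqref{eq:Xw}. By \eqref{eq:Dk}, used with $2p$ in place of $p$, the norm $\|Q_t\|_p$ is bounded by the right-hand side of \eqref{eq:main}. For (ii), it remains to show that $\|z(t)\|_{L^\infty}\le CQ_t$.

By Lemma \ref{lem:bs},
\[
\beta_i(s,x)=w_i(s+x/\mu_i)-\int_0^{x/\mu_i}\Gamma_i(x-\mu_is')z(s+s',0)ds'.
\]
Thus $|\beta(s,x)|+|u(s,0)|\le CQ_t$ almost everywhere on the triangle
\[
\mathcal D=\{(s,x):0\le x\le1,\ t-(1-x)/\lambda_1\le s\le t\}.
\]
On $\mathcal D$ we have
\begin{align*}
u_i(s,x)&=u_i(s-x/\lambda_i,0)+\lambda_i^{-1}\int_0^x(\eta z)_i\big(s-(x-y)/\lambda_i,y\big)dy,\\
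v(s,x)&=\beta(s,x)-\int_0^xK(x,y)z(s,y)dy,
\end{align*}
and all points on the right belong to $\mathcal D$. This is a Volterra system in $x$. Its Neumann series converges in both $L^2(\mathcal D)$ and $L^\infty(\mathcal D)$, so $|z|\le CQ_t$ almost everywhere on $\mathcal D$. Letting $s\uparrow t$ and using continuity in $L^2$ proves (ii).

Next, \eqref{eq:R0} and \eqref{eq:Dk}--\eqref{eq:Xw} bound $\sup|X|$ and $\|w\|_{L^2}$ on $[0,T_*+h]$ by $C_p(1+\bar\sigma+Z_0)^b$ in $L^p(\Omega)$. The same bound follows for the $L^2$ norm of $U=w-g*w-\gamma*X$, and hence for that of $\Veff$ on $[0,T_*]$. Then \eqref{eq:L2} gives (i).

\medskip\noindent\textbf{Fourth part: the mean.}
If $F=0$, each operation of the controller is linear. On a finite horizon, the state is therefore a bounded linear function of the initial data and of the continuous path $\int_0^\cdot\sigma(s,X(s))dW_s$. By (i) and (ii), this path is a centered square integrable martingale. So the mean equals the noise-free closed-loop trajectory. That trajectory is bounded by $CZ_0$ on $[0,T_*]$, and it vanishes afterwards by (ii) with $\bar\sigma=0$. \qed

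\section{Appendix -- Proof of Theorem \ref{thm:neg}}\label{APB}

Since $m=1$, \eqref{eq:U} shows that the restriction of $U$ to $[0,s+h]$ is $\cF_s$-measurable for every $s$. This is the only restriction on the control that we use. Proving anti-concentration by coupling with a shifted noise is a known device; see, e.g., \cite{chatterjee}.

As $\mathcal I>1$, we can choose $\kappa'>(1-\theta)/h$ with $\sum_jc_j(\kappa')^{-j}>1$. Define
\[
\hat c_j\triangleq\frac{c_j}{\sum_ic_i(\kappa')^{-i}},\qquad\pi_j\triangleq\sum_{i=j}^n\hat c_i(\kappa')^{j-1-i},\qquad\pi_{n+1}\triangleq0.
\]
Then $\hat c_j<c_j$ whenever $c_j>0$, and
\begin{equation}\label{eq:pi}
\pi_1=1,\qquad\kappa'\pi_j=\hat c_j+\pi_{j+1}.
\end{equation}
Choose $\delta\in(0,\log2)$ and $\varepsilon\in(0,1]$ such that $\kappa''\triangleq e^{-2\delta}\kappa'$ satisfies $\theta+\kappa''h\ge1+2\varepsilon$.

\medskip\noindent\textbf{First part: separation of two solutions.}
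Fix a window $[s_0,s_0+h]$ and measure time from $s_0$. Write $\Pp_0$ and $\E_0$ for conditioning on $\cF_{s_0}$. For later use, we allow an extra bounded deterministic drift in the equation for $X_1$. All constants below are independent of this drift, of $s_0$, of the past and of $U$.

We use two families of shifts: either $\psi=1$ and $a\ge0$, or $\psi=\sigma_1$ and $a\in[0,1]$. Let $(X^a,w^a)$ solve \eqref{eq:red} on the window, with the same past, the same $U$ and the same $W$ as $X$, but with the drift $a\psi(X_1^a)$ added to the first component. This solution exists by Lemma \ref{lem:wp}. For a path $X$ on the window, set
\[
\Low_\ell(X)\triangleq\{t\in[0,h]:\min\nolimits_j|X_j(t)|<e^\ell\}.
\]

\begin{lemma}\label{lem:sep}
There are $c,\ell_*>0$ with the following property. Let $\ell\ge\ell_*$, and let $a>a'$ belong to the same family. Set $\Delta=a-a'$ and $Y=X^a-X^{a'}$. Outside an event of $\Pp_0$-probability at most $2e^{-c\ell}$:
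\begin{enumerate}
\item[(a)] In the family $\psi=1$, if $\Delta\ge e^{3\ell}$, then $Y_j(t)>2e^{2\ell}$ for all $j$ and all $t\in[\ell^{-2},h]$.
\item[(b)] In the family $\psi=\sigma_1$, if $\Delta\ge\ell^{-5}$ and $\Leb\Low_\ell(X^a)\le1/\ell$, then $Y_j(h)>2e^{(1+\varepsilon)\ell}$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J_j=\int_0^1\partial_{\xi_j}\varphi(X^{a'}+sY)ds$, $S=\int_0^1\sigma_1'(X_1^{a'}+sY_1)ds$ and $\omega=w^a-w^{a'}$. The past, $U$ and the extra drift cancel in the difference. Thus $Y(0)=0$, $\dot Y_{j+1}=Y_j$, and
\[
dY_1=\Big(\sum_jJ_jY_j+\omega+\Delta\psi(X_1^a)\Big)dt+SY_1(dW_t+a''dt),
\]
where $a''=0$ in the first family and $a''=a'\le1$ in the second. By Lemma \ref{lem:sens}, $|\omega(t)|\le C\sup_{[0,t]}|Y|$.

\emph{Slopes.} At all times, $J_j\ge-C$ and $|S|\le C$. Call a time \emph{good} if $\max(|X_j^a|,|X_j^{a'}|)\ge e^\ell$ for every $j$. At a good time, at most a fraction $2/(\ell-1)$ of the segment from $X_j^{a'}$ to $X_j^a$ lies in $[-e^\ell/\ell,e^\ell/\ell]$. On the rest of the segment we use \eqref{eq:lower} and $|\sigma_1'(y)|\le\bar\sigma\langle y\rangle^{\theta-1}$. For large $\ell$, this gives
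\begin{equation}\label{eq:slopes}
J_j^+\triangleq\max(J_j,0)\ge\hat c_j\ell^j,\qquad|S|\le C/\ell\qquad\text{at good times.}
\end{equation}

\emph{Removal of the noise.} Let $\vartheta$ be the first time at which the measure of the times that are not good reaches $2/\ell$, or $h$ if this does not happen. It is a stopping time, and $\int_0^\vartheta(|S|+S^2)dt\le C/\ell$. Define
\[
\mathcal E(t)\triangleq\exp\Big(\int_0^tS\,dW+\int_0^t(a''S-S^2/2)ds\Big).
\]
By \eqref{eq:exp}, for large $\ell$ we have $|\log\mathcal E|\le\delta$ on $[0,\vartheta]$, outside an event of $\Pp_0$-probability at most $2e^{-c\ell}$. From now on we argue pathwise, outside this event. By It\^o's formula, $y\triangleq Y_1/\mathcal E$ is $C^1$, with
\[
\dot y=\mathcal E^{-1}\Big(\sum_jJ_jY_j+\omega+\Delta\psi(X_1^a)\Big),\qquad y(0)=0,\qquad\dot y(0)>0.
\]

\emph{Positivity.} The memory term $\omega$ has no sign, so we must show that it cannot reverse $y$. Let $\bar y(t)=\max_{[0,t]}y$. For small $t>0$ we have $y=\bar y>0$. Let $t^*$ be the first time in $(0,\vartheta]$ at which $y=\bar y/2$, or $\vartheta$ if there is none. On $[0,t^*]$ we have $\bar y\le2y$. Therefore $0\le Y_j\le Cy$ and $|\omega|\le Cy$ there, and
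\begin{equation}\label{eq:y}
\dot y\ge e^{-\delta}\Big(\sum_jJ_j^+Y_j+\Delta\psi(X_1^a)\Big)-C_1y
\end{equation}
for some $C_1>0$ independent of $\ell$.

Set $\Phi\triangleq y+\sum_{j\ge2}\pi_j\ell^{j-1}Y_j$, so that $\dot\Phi=\dot y+\sum_j\pi_{j+1}\ell^jY_j$. By \eqref{eq:pi} and $Y_1\ge e^{-\delta}y$,
\[
e^{-\delta}\sum_j(\hat c_j+\pi_{j+1})\ell^jY_j=e^{-\delta}\kappa'\ell\sum_j\pi_j\ell^{j-1}Y_j\ge\kappa''\ell\,\Phi.
\]
With \eqref{eq:slopes} and \eqref{eq:y}, we obtain on $[0,t^*]$
\begin{equation}\label{eq:Phi}
y\le\Phi\le C\ell^{n-1}y,\qquad\dot\Phi\ge\big(\kappa''\ell\,\mathbf 1_{\rm good}-C_1\big)\Phi+\tfrac12\Delta\psi(X_1^a).
\end{equation}
Suppose that $y(t^*)=\bar y(t^*)/2$, and choose $t'<t^*$ with $y(t')=\bar y(t^*)>0$. Since $\dot y\ge-C_1y$, we have $t^*-t'\ge(\log2)/C_1$. Then \eqref{eq:Phi} gives
\[
C\ell^{n-1}y(t')\ge\Phi(t^*)\ge y(t')\exp\Big(\kappa''\ell\Big(\frac{\log2}{C_1}-\frac2\ell\Big)-C_1h\Big),
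\]
which is false for large $\ell$. Hence $t^*=\vartheta$, and \eqref{eq:y}--\eqref{eq:Phi} hold on $[0,\vartheta]$.

\emph{Proof of (a).} By \eqref{eq:y}, $y(t)\ge c\Delta t$, so $Y_j(t)\ge c\Delta t^j$ on $[0,\vartheta]$. For $t\in[\ell^{-2},\vartheta]$ and large $\ell$, this is at least $c\,e^{3\ell}\ell^{-2n}>2e^{2\ell}$. All these times are therefore good. Since $\ell^{-2}<2/\ell$, it follows that $\vartheta=h$.

\emph{Proof of (b).} Outside $\Low_\ell(X^a)$, times are good and $\psi(X_1^a)\ge\bar\sigma e^{\theta\ell}$. In particular $\vartheta=h$. Such times fill at least half of $[0,2/\ell]$, so \eqref{eq:Phi} gives $\Phi(2/\ell)\ge c\Delta\ell^{-1}e^{\theta\ell}$. Using \eqref{eq:Phi} again,
\[
\Phi(t)\ge c\Delta\ell^{-1}e^{(\theta+\kappa''t)\ell},\qquad2/\ell\le t\le h.
\]
Thus $Y_1\ge c\Delta\ell^{-n}e^{(1+2\varepsilon)\ell}$ on $[h-1/\ell,h]$. All $Y_j$ are nonnegative, so repeated integration over this interval gives $Y_j(h)\ge c\Delta\ell^{-2n}e^{(1+2\varepsilon)\ell}$. This exceeds $2e^{(1+\varepsilon)\ell}$ for large $\ell$.
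\end{proof}

\medskip\noindent\textbf{Second part: few solutions can be small.}
Let $\mathcal A_\ell$ be the set of paths on the window such that $\Leb\Low_\ell(X)\le1/\ell$ and $\min_j|X_j(h)|<e^{(1+\varepsilon)\ell}$.

\begin{lemma}\label{lem:small}
For all large $\ell$, with $N=\lceil\ell^4\rceil$,
\begin{equation}\label{eq:small1}
\Pp_0(X\in\mathcal A_\ell)\le C\ell^{-2}.
\end{equation}
Moreover, in the family $\psi=1$ and with $a_k=ke^{3\ell}$,
\begin{equation}\label{eq:small2}
\frac1N\sum_{k=1}^N\E_0\Leb\Low_{2\ell}(X^{a_k})\le C\ell^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Consider a collection of points of $\R^n$, any two of which differ by more than $2R$ in every coordinate. At most $n$ of these points have a coordinate in $(-R,R)$.

Take $\psi=\sigma_1$ and $a=k/N$, for $1\le k\le N$. Outside an event of probability at most $N^2e^{-c\ell}$, Lemma \ref{lem:sep}(b) holds for all pairs. Then at most $n$ of the paths $X^{k/N}$ belong to $\mathcal A_\ell$. For large $\ell$, it follows that
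\[
\sum_{k=1}^N\Pp_0(X^{k/N}\in\mathcal A_\ell)\le n+N^3e^{-c\ell}\le n+1.
\]
On the window, the strong solution is a measurable function of $\cF_{s_0}$-measurable data and of the increments of $W$. The path $X^a$ is the same function evaluated at $W_t+at$. Girsanov's theorem and the Cauchy--Schwarz inequality give
\[
\Pp_0(X\in\mathcal A_\ell)^2\le e^{a^2h}\,\Pp_0(X^a\in\mathcal A_\ell).
\]
Averaging over $a=k/N$ bounds the left-hand side by $e^h(n+1)/N$, which proves \eqref{eq:small1}.

For $\psi=1$, apply the same counting argument at each $t\in[\ell^{-2},h]$, using Lemma \ref{lem:sep}(a). The left-hand side of \eqref{eq:small2} is then at most $\ell^{-2}+hn/N+hN^2e^{-c\ell}$.
\end{proof}

\medskip\noindent\textbf{Third part: escape with uniformly positive probability.}
Fix $s_0\ge0$ and keep measuring time from $s_0$. For a large constant $\ell_0$, set $\ell(t)=\ell_0(1+\varepsilon)^{t/h}$. Call $t\ge0$ \emph{low} if $\min_j|X_j(t)|<e^{\ell(t)}$. Call a low time $t$ \emph{exceptional} if $t\le h$, or if $t>h$ and the low times in $[t-h,t]$ have measure at most $1/\ell(t-h)$. Define
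\[
G\triangleq\int_0^\infty\ell(t)\,\mathbf 1_{\{t\text{ is exceptional}\}}\,dt.
\]

On $\{G<1\}$, the low times have finite total measure. To see this, consider the continuous nondecreasing function $\phi(t)=\int_0^t\ell(s)\mathbf 1_{\{s\text{ is low}\}}ds$. If $\phi(t)\le1$, then every low time up to $t$ is exceptional, because $\ell(\cdot)$ is increasing. In that case $\phi(t)\le G<1$. So $\phi$ never reaches $1$.

We now bound $\Pp_0(G<1)$ from below. Let $N=\lceil\ell_0^4\rceil$ and $a_k=ke^{3\ell_0}$. For $1\le k\le N$, define
\[
\frac{d\Pp^k}{d\Pp}=\exp\Big(\int_0^h\frac{a_k}{\sigma_1(X_1)}dW_t-\frac12\int_0^h\frac{a_k^2}{\sigma_1(X_1)^2}dt\Big).
\]
This is a probability density, since $\sigma_1\ge\bar\sigma$. Under $\Pp^k$, the processes $X,w,U$ solve \eqref{eq:red} with a new Wiener process and the extra deterministic drift $a_k\mathbf 1_{[0,h]}$. The filtration and the measurability of $U$ are unchanged. Two facts follow.
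\begin{itemize}
\item Given $\cF_{s_0}$, the law of $X$ on $[0,h]$ under $\Pp^k$ is the law of $X^{a_k}$ under $\Pp$, with $\psi=1$. Since $\ell(t)\le2\ell_0$ there, \eqref{eq:small2} controls the low times in $[0,h]$.
\item Estimate \eqref{eq:small1} holds under $\Pp^k$ on every window. If $t>h$ is exceptional, the path on $[t-h,t]$ belongs to $\mathcal A_{\ell(t-h)}$. By the tower property, $\Pp_0^k(t\text{ is exceptional})\le C\ell(t-h)^{-2}$.
\end{itemize}
By Fubini's theorem,
\[
\frac1N\sum_{k=1}^N\E_0^kG\le2\ell_0\cdot C\ell_0^{-2}+C\int_h^\infty\frac{\ell(t)}{\ell(t-h)^2}dt\le\frac C{\ell_0}.
\]
Fix $\ell_0$ so that this is at most $1/2$. By Markov's inequality, the average of $\Pp_0^k(G<1)$ over $k$ is at least $1/2$. The conditional second moment of each density is at most $\exp(ha_N^2/\bar\sigma^2)$. The Cauchy--Schwarz inequality therefore gives
\[
\Pp(G<1\mid\cF_{s_0})\ge p_0\triangleq\tfrac14\exp(-ha_N^2/\bar\sigma^2)>0,
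\]
and $p_0$ does not depend on $s_0$.

\medskip\noindent\textbf{Fourth part: almost sure escape.}
Return to the original time variable, and fix $0<\nu<h^{-1}\log(1+\varepsilon)$. Let $\Omega_\infty$ be the event in \eqref{eq:div}. For each $s_0$, we have $\ell_0(1+\varepsilon)^{(t-s_0)/h}\ge e^{\nu t}$ for large $t$, so $\{G<1\}\subset\Omega_\infty$. Hence $\Pp(\Omega_\infty\mid\cF_{s_0})\ge p_0$ for every $s_0$. By L\'evy's zero-one law, the left-hand side tends almost surely to $\mathbf 1_{\Omega_\infty}$ as $s_0\to\infty$ along the integers. Thus $\Pp(\Omega_\infty)=1$.

Finally, \eqref{eq:div} and dominated convergence give $t^{-1}\int_0^t\Pp(|X(s)|\le R)ds\to0$ for every $R$. So $X$ is not bounded in probability, and $\sup_t\E|X(t)|^p\ge R^p$ for all $R$ and all $p>0$. \qed

\end{document}
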